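# How Fast Can the Game Be Designed? Lower Bounds for Optimizing Payoff Structure in Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the security games of Shi et al. [2018], the defender edits the attacker's payoffs before she allocates her resources. For $n$ targets, they solve the problem in $O(n^2\log n)$ time under a weighted $L^\infty$ budget and in $O(n^3)$ time under an $L^0$ budget $B$. We ask how far these bounds can be improved. (i) The $L^\infty$ case, and the $L^0$ case with $1\le B=O(\log n)$, have complexity $\Theta(n\log n)$ for algebraic computation trees. (ii) The general $L^0$ case can be solved in expected time $\tilde O(nB^{1/5})$. (iii) In a batch model, where each attack target's coverage sums are assembled from one layer of shared partial sums, the $L^0$ case needs $n\cdot2^{\Omega(\sqrt{\log n})}$ operations, even with one resource. In that model, cost $n^{1+o(1)}$ is achievable if and only if the planar $k$-set conjecture is true.

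## 1 Introduction

Stackelberg security games are a standard tool for placing scarce patrols, partly because the basic model has a fast combinatorial solution [Kiekintveld et al., 2009]. Shi et al. [2018] gave the defender a second decision: within a budget, she may edit the attacker's payoffs. A regulator who picks each fine from a prescribed range has a weighted $L^\infty$ budget. A park authority that sets special penalties in $B$ of its $n$ areas has an $L^0$ budget. Shi et al. solve these problems in $O(n^2\log n)$ and $O(n^3)$ time. We know of no faster algorithm and no earlier lower bound.

With fixed payoffs, one coverage vector serves every candidate attack target. With design, each candidate has its own best game, so the question is how much work the candidates can share. For the $L^0$ budget, we relate this to $h(n)$, the largest number of times that the set of the $k$ highest among $n$ lines can change from left to right. The $k$-set conjecture of Erdős et al. [1973] states that $h(n)=n^{1+o(1)}$. We obtain the following results.

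**$L^\infty$-norm case and small $L^0$ budgets**: We give deterministic algorithms with running times $O(n\log n)$ and $O(n\log n+nB)$, respectively. We prove an $\Omega(n\log n)$ lower bound for algebraic computation trees in the $L^\infty$ case, and in the $L^0$ case for $1\le B\le n/2$.

**$L^0$-norm case, upper bounds**: We give an algorithm with expected time $\tilde O(nB^{1/5})$, which lowers the exponent from $3$ to $6/5$. A variant takes expected time $\tilde O(h(2n))$. A lower bound of $n^{1+\Omega(1)}$ would therefore refute the $k$-set conjecture.

**$L^0$-norm case, lower bound**: Our main construction goes in the other direction. It turns any arrangement of lines with many changes into a game whose subproblems are hard to share. Let $\beta(n)$ be the worst-case cost in the batch model of Section 4.2, which captures warm starts and partition trees up to logarithmic factors. We show that
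$$\Omega\!\left(\frac{h(\rho)}{\rho}\right)\le\frac{\beta(n)}{n}\le O\!\left(\frac{h(n)}{n}\log n\right),\qquad \rho=\lfloor (n/7)^{1/5}\rfloor .$$
This rules out cost $n\,\mathrm{polylog}(n)$ in the batch model, with no unproved assumption. For unrestricted algebraic computation trees, our lower bound is only $\Omega(n\log n)$.

## 2 Preliminaries and Related Work

There are $n$ targets and $r\ge1$ resources. The defender commits to coverage probabilities $c_j\in[0,1]$ with $\sum_jc_j\le r$. An attack on $j$ gives the attacker $(1-c_j)R_j+c_jP_j$ and the defender $c_jR^d_j+(1-c_j)P^d_j$. We assume $R_j>0\ge P_j$ and $R_j^d\ge0\ge P^d_j$, with $R^d_j>P^d_j$. The attacker best responds and breaks ties for the defender. We call his choice the *attack target* and his utility the *level*.

We use two structural facts from Shi et al. [2018, Section 4].

- Under a weighted $L^\infty$ budget, each attacker payoff is chosen from a range, possibly a single point, that respects the signs above. It is optimal to give the attack target its upper endpoints and all other targets their lower endpoints.
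- Under an $L^0$ budget, up to $B$ penalties may be set anywhere in $[-\infty,0]$. A target with penalty $-\infty$ is *removed*: it needs no coverage and is not attacked. It is optimal either to remove $B$ targets, or to remove $B-1$ and raise the attack target's penalty to $0$. We consider only these designs, and assume $1\le B\le n-2$.

Running times count arithmetic operations and comparisons on reals, and $\tilde O$ hides polylogarithmic factors. We write $[m]=\{1,\dots,m\}$.

For $N$ lines, let $K_k(x)$ be the set of the $k$ highest at abscissa $x$, and let $S_k(x)$ be the sum of their values. Lines are in general position if no two are parallel and no three are concurrent. A *$k$-vertex* is then a crossing with exactly $k-1$ lines above it. The set $K_k$ changes precisely at the $k$-vertices, by one swap each time. Let $h(N)$ be the maximum number of $k$-vertices over all $k$ and all such arrangements. It is nondecreasing and at least $N-1$.

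In upper bounds we assume, by symbolic perturbation, that the lines are in general position and do not cross at a queried abscissa. This only breaks ties and does not affect $S_k$.

The closest work is that of Shi et al. Like them, we follow Conitzer and Sandholm [2006] in treating each attack target separately. Audit games [Blocki et al., 2013; 2015] also optimize punishments, but charge for them in the objective. Clanin and Bhattacharya [2022] choose payoffs from intervals and prove weak NP-hardness for the Stackelberg problem when the attacker has several resources. Their result does not apply to a single attack.

In geometry, Dey [1998] proved $h(N)=O(N^{4/3})$, and a recent preprint obtains a power saving for halving lines [OpenAI, 2026]. Tóth [2001] proved
$$h(N)\ge N\cdot2^{\Omega(\sqrt{\log N})},\tag{1}$$
and Nivasch [2008] simplified the construction. Our bounds in terms of $h$ inherit any progress in either direction.

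Several of our ideas come from this literature. Our algorithm combines the sweep of Edelsbrunner and Welzl [1986], level simplification [Matoušek, 1990], and range searching, which Katoh and Tokuyama [2001] also apply to levels. Our cost measure and incidence count adapt the monochromatic covers that Erickson [1996] used for Hopcroft's problem, on the grid of Elekes [2002]. Erickson's bound does not apply directly, because our budget forces the removed sets to have essentially the same size. To meet that constraint we modify one step of Tóth's construction (see also Matoušek [2002, Chapter 11]).

## 3 Optimal Running Time for $L^\infty$ Budgets and Small $L^0$ Budgets

A *subproblem* fixes the attack target $t$, its new payoffs $\bar R_t,\bar P_t$, and the number $k$ of other targets to remove. The $L^0$ case has $2n$ subproblems, with $k\in\{B-1,B\}$. The $L^\infty$ case has $n$ subproblems with $k=0$, and there $R_j,P_j$ denote the lower endpoints.

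Define
$$\ell_j(M)=\frac{R_j-M}{R_j-P_j},\qquad f_j(M)=\max\{0,\ell_j(M)\},\qquad \bar\ell_t(M)=\frac{\bar R_t-M}{\bar R_t-\bar P_t}.$$
Thus $f_j(M)$ is the coverage needed to keep the attacker's utility at $j$ at most $M$. Let $\sigma_k(M)$ be the sum of all $f_j(M)$ except the $k$ largest. For a subproblem, put
$$\Phi(M)=\bar\ell_t(M)+\max\{\sigma_k(M)-f_t(M),\ \sigma_{k+1}(M)\}.\tag{2}$$
Let $\pi$ be the larger of $\bar P_t$ and the $(k+1)$-th largest $P_j$ with $j\ne t$.

**Property 1.** *The function $\Phi$ is continuous and strictly decreasing. The subproblem is feasible if and only if $\Phi(\bar R_t)\le r$. In that case its optimal level is $M^*=\max\{\pi,\Phi^{-1}(r)\}$, attained by removing the $k$ targets $j\ne t$ with the highest $\ell_j(M^*)$.*

*Proof.* The maximum in (2) is the sum of the $f_j(M)$ with $j\neq t$ after their $k$ largest are dropped. Indeed, if $t$ is among the $k$ largest overall, the second term is this sum and is at least the first. Otherwise the first term is this sum and is at least the second. The sum is a minimum of continuous nonincreasing functions, which gives the first claim.

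At level $M$ we have $c_t=\bar\ell_t(M)$, so we need $\bar P_t\le M\le\bar R_t$. Each kept target $j$ needs $f_j(M)\le1$, that is, $M\ge P_j$. Dropping the $k$ largest requirements minimizes both their maximum and their sum. So $M$ is feasible exactly when $\pi\le M\le\bar R_t$ and $\Phi(M)\le r$. Finally, $\pi\le0<\bar R_t$, and the defender prefers the smallest feasible $M$. ∎

For $k\le B+1$ we have
$$\sigma_k=\sigma_0-S_k,\tag{3}$$
where $S_k$ refers to $\ell_1,\dots,\ell_n$ together with $B+1$ copies of the zero line. These are at most $2n$ lines.

**Theorem 1.** *An optimal design and coverage can be found deterministically in $O(n\log n)$ time under a weighted $L^\infty$ budget, and in $O(n\log n+nB)$ time under an $L^0$ budget.*

*Proof.* Sorting the $R_j$ gives the linear pieces of $\sigma_0$, and sorting the $P_j$ gives every $\pi$. This suffices for $L^\infty$, where $\Phi=\bar\ell_t+\sigma_0-f_t$.

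For $L^0$, we use the algorithm of Everett et al. [1996], which constructs the top $k$ levels of $N$ lines in $O(N\log N+Nk)$ time. It yields the $\kappa$-vertices from left to right for each $\kappa\le k$. By (3) we obtain the pieces of $\sigma_{B-1},\sigma_B,\sigma_{B+1}$. Merge their breakpoints and the $R_j$ into one list.

For each subproblem, binary search finds the interval containing $\Phi^{-1}(r)$ in $O(\log n)$ time. On that interval $\Phi$ is a maximum of at most two linear functions, so the root takes constant time. Property 1 gives all subproblem values, and we construct the solution for the best one. ∎

**Theorem 2.** *Every algebraic computation tree that decides whether the defender can obtain utility at least $0$ has depth $\Omega(n\log n)$. This holds with $r=1$, both under a weighted $L^\infty$ budget and under any $L^0$ budget $1\le B\le n/2$.*

*Proof sketch.* We use $m=\Theta(n)$ targets whose total requirement interpolates a parabola at the integers. Another $m$ targets each test one level $z_t$. The answer is yes if some $z_t$ is an integer, and no if all are halfway between integers. The no-instances therefore have at least $(m-1)^m$ connected components. This and all later sketches are completed in Appendix A. ∎

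Hence Theorem 1 is optimal for $L^\infty$, and for $L^0$ with $B=O(\log n)$.

## 4 Optimizing Payoff with a General Budget in $L^0$-norm Form

### 4.1 A Faster Algorithm

We first solve a single subproblem, using the same tool as Shi et al.

**Proposition 1** [Eppstein and Hirschberg, 1997]. *Given $n$ values $v_j$, positive weights $w_j$ and a size $p\in[n]$, a $p$-element set maximizing $\sum v_j/\sum w_j$ can be found in $O(n)$ time.*

**Lemma 1.** *One subproblem can be solved in $O(n\log n)$ time.*

*Proof.* Linear-time selection evaluates $\Phi$ at a point. Binary search therefore locates its root among the sorted $R_j$ in $O(n\log n)$ time. This fixes the set $\Gamma$ of targets $j\neq t$ with $f_j=\ell_j$ on the interval found.

If $|\Gamma|\le k$, the root solves $\bar\ell_t(M)=r$. Otherwise $\Phi$ is, on this interval, the minimum of the decreasing linear functions $\bar\ell_t+\sum_{j\in J}\ell_j$ over $J\subseteq\Gamma$ with $|J|=|\Gamma|-k$. Its root is the least of their roots:
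$$\min_J\frac{\bar R_t\bar E_t-r+\sum_{j\in J}R_jE_j}{\bar E_t+\sum_{j\in J}E_j},\qquad E_j=\frac1{R_j-P_j},\quad \bar E_t=\frac1{\bar R_t-\bar P_t}.$$
Spread the constant terms equally over the $|J|$ chosen items, negate the values, and apply Proposition 1. ∎

Next we evaluate all subproblems at once, each at its own level. The saving comes from not following every change of $K_k$.

**Lemma 2.** *Given $N$ lines, $k\in[N]$ and $O(N)$ abscissae, all values of $S_k$ at these abscissae can be computed in expected time $\tilde O(Nk^{1/5})$. They can also be computed in time $\tilde O(h(N))$.*

*Proof sketch.* Let $\Delta\approx k^{2/5}$. We split the sorted abscissae into $O(Nk^{1/3}\Delta^{-4/3})$ phases. Within a phase, only $4\Delta$ lines can change their membership in $K_k$. A partition tree on these lines handles each abscissa in $\tilde O(\sqrt\Delta)$ time. A plain sweep gives the second bound. ∎

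> **Algorithm 1: Budget in $L^0$-norm form**
> 1. Let $Q$ be the set of feasible subproblems.
> 2. Solve a uniformly random member of $Q$, and let $U$ be its value.
> 3. Keep in $Q$ only the subproblems with value greater than $U$.
> 4. If $Q\ne\emptyset$, go to line 2. Otherwise return the last solution.

**Theorem 3.** *Under an $L^0$ budget, an optimal design and coverage can be found in expected time $\tilde O(nB^{1/5})$, and also in expected time $\tilde O(h(2n))$.*

*Proof.* In a subproblem, the defender's utility is a strictly decreasing affine function of the level. Let $M_U$ be the point where it equals $U$. By Property 1, a feasible subproblem has value greater than $U$ exactly when $M_U>\pi$ and $\Phi(M_U)<r$.

So lines 1 and 3 each need one value of $\Phi$ per subproblem. By (2) and (3), at most three calls to Lemma 2 supply them. Line 2 uses Lemma 1. Each round discards at least half of $Q$ with probability at least $1/2$, so the expected number of rounds is $O(\log n)$. ∎

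### 4.2 A Lower Bound in the Batch Model

For each target $t$ that can be made the attack target, choose a best design with attack target $t$, and let $C_t$ be its removed set. Evaluating this design uses sums such as $\sum E_j$ and $\sum R_jE_j$ over its covered targets. One may instead sum over $C_t$ and subtract from a total. Work is saved by computing a partial sum once and using it for many $t$.

A *batch* is a pair $(A,G)$ of sets of targets, of one of two types:

- in a *removed batch*, $G\subseteq C_t$ for all $t\in A$;
- in a *kept batch*, $G\cap C_t=\emptyset$ for all $t\in A$.

Its cost is $|A|+|G|$, for summing over $G$ and passing the result to each member of $A$. A family of batches *resolves* $t$ if at least one of the following holds:

- the sets $G$ of its removed batches with $t\in A$ cover $C_t$;
- the sets $G$ of its kept batches with $t\in A$ cover all targets other than $t$ that have positive coverage in $t$'s solution.

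The *batch cost* of a game is the least total cost of a family resolving every such $t$, minimized over the choice of best designs. Finding the designs and batches is free. Let $\beta(n)$ be the largest batch cost of a game with at most $n$ targets.

Summing each set from scratch, as Shi et al. do, uses one batch per attack target. The next proposition shows that the model also captures warm starts and the sharing used in Section 4.1.

**Proposition 2.** *(a) Suppose that all $C_t$ are produced in $u$ steps, each of which inserts a target into, or deletes a target from, the empty set or any set produced earlier. Then the batch cost is $O((u+n)\log n)$.*

*(b) We have $\beta(n)=O(h(n)\log n)$ and $\beta(n)=\tilde O(n^{6/5})$.*

The proof is in Appendix A.

We now build the hard games. Fix $\rho\ge2$. Consider the *grid points* $(a,y)\in[\rho]\times[2\rho^2]$ and the *grid lines* $\xi\mapsto u\xi+w$ with $u\in[\rho]$ and $w\in[\rho^2]$. Each grid line contains $\rho$ grid points, so there are $\rho^4$ incidences.

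The *gadget* $\mathcal G$ consists of the $q=2\rho^3$ lines $u\xi+w\pm\frac12$. We call these the upper and lower twins of the grid line $u\xi+w$. For a grid point $p$, let $\mathrm{Up}(p)$ be the set of gadget lines above $p$.

The sets $\mathrm{Up}(p)$ are expensive to cover by batches, but their sizes vary widely. The next lemma pads them to a common size. It lets about $h(\rho)$ gadgets share the same padding.

**Lemma 3.** *There are an index set $V$ with $h(\rho)/2\le|V|\le\rho^2/2$, a multiset of $N=6\rho^5$ lines, and an integer $1\le k\le N-2$ with the following properties. The multiset contains disjoint parts $\mathcal G_v$, $v\in V$, each in bijection with $\mathcal G$. For every $v\in V$ and every grid point $p$, there is an abscissa $x_{v,p}$ at which*

1. *the $k$ highest lines are strictly above all others, and*
2. *$K_k(x_{v,p})\cap\mathcal G_v$ corresponds to $\mathrm{Up}(p)$.*

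*Proof sketch.* Take $\rho$ lines with $h(\rho)$ vertices on one level. As in Tóth's construction, replace each line by a bundle. Where a thin bundle crosses a thick one, add a tilted line and a counterweight. We replace the tilted line by a whole gadget and stagger the two bundles. Near each column of the gadget, the number of other lines above it then runs through $q+1$ consecutive values. So the boundary of $K_k$ passes through every position in the gadget. ∎

Any such family of sets occurs in a game.

**Lemma 4.** *Consider $N$ lines, $1\le k\le N-2$, and abscissae $x_1,\dots,x_m$ at each of which the $k$ highest lines are strictly above the rest. There is a game with $r=1$ and $B=k+1$ that has one target per line and $m$ further targets, called baits, with these properties:*

1. *Every bait $t$ is the attack target of some optimal solution.*
2. *Every such solution removes exactly $K_k(x_t)$ and gives positive coverage to all other line targets.*

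*Proof sketch.* An order-preserving transformation turns the lines into requirements $\ell_j$. Each bait has a very negative penalty, so it needs almost no coverage until that penalty is raised to $0$. We choose its reward so that the resource then runs out near level $x_t$. ∎

We can now prove the main result.

**Theorem 4.** *For every integer $\rho\ge2$,*
$$\beta(7\rho^5)\ \ge\ \tfrac12\,\rho^4\,h(\rho).$$
*This holds for games with one resource, even if only the defender's optimal attack targets have to be resolved.*

*Proof.* Apply Lemma 4 to Lemma 3, with one bait for each pair $(v,p)$. The game has at most $6\rho^5+2\rho^3|V|\le7\rho^5$ targets. Consider any family of batches that resolves the baits.

Fix $v\in V$ and an incidence between a grid point $p$ and a grid line $g$. The design of bait $(v,p)$ removes the upper twin of $g$ in $\mathcal G_v$ and covers the lower twin. So some batch has $(v,p)\in A$ and is either a removed batch containing the upper twin or a kept batch containing the lower twin. Charge the triple $(v,p,g)$ to that batch. There are $|V|\rho^4\ge\rho^4h(\rho)/2$ triples. It remains to show that no batch receives more charges than its cost.

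Let $(A,G)$ be a removed batch. Let $A_v$ be the set of points $p$ with $(v,p)\in A$, and let $G_v$ be the set of grid lines whose upper twin in $\mathcal G_v$ belongs to $G$. By Lemma 3 and integrality, every line of $G_v$ passes through or above every point of $A_v$.

We count the incidences between $A_v$ and $G_v$. At most $|G_v|$ of them involve the rightmost point of $A_v$ on the line. Each point of $A_v$ has at most one other incidence. Otherwise two lines through it would both contain points of $A_v$ further right, and the line of smaller slope would pass strictly below such a point of the other line. Thus there are at most $|A_v|+|G_v|$ incidences.

Summing over $v$ gives at most $|A|+|G|$ charges. Kept batches are symmetric, with above and below exchanged. ∎

**Corollary 1.** *We have $\beta(n)\ge n\cdot2^{\Omega(\sqrt{\log n})}$, and the same worst-case bound holds for the number of steps in Proposition 2(a). Moreover, $\beta(n)=n^{1+o(1)}$ if and only if $h(n)=n^{1+o(1)}$.*

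*Proof.* Take $\rho=\lfloor(n/7)^{1/5}\rfloor$ in Theorem 4 and apply (1). The logarithm in Proposition 2(a) is absorbed by the exponent. If $\beta(n)=n^{1+o(1)}$, then $h(\rho)\le2\beta(7\rho^5)/\rho^4=\rho^{1+o(1)}$. The converse follows from Proposition 2(b). ∎

## A Full Proofs Omitted in Text

### A.1 Proof of Theorem 2

Ben-Or [1983] shows that an algebraic computation tree deciding a subset of $\mathbb R^m$ with $C$ connected components has depth $\Omega(\log C)-O(m)$.

Let $m=\lfloor(n-B+1)/2\rfloor$, and define
$$\psi(M)=\sum_{i=1}^m\max\{0,i-M\},\qquad \varphi(M)=\tfrac12(m-M)(m-M+1).$$
On $[1,m]$, we have $\psi=\varphi$ at integers and $\psi=\varphi+\frac18$ halfway between integers.

Given $z\in[1,m]^m$, put $e_t=(\varphi(z_t)+\frac1{16})/(2m^2)$, so that $\frac1{32m^2}\le e_t\le\frac14$. Let $L=1024m^6$ and $r=1$. The following game can be built in $O(n)$ operations.

| Targets | $R$ | $P$ | $R^d$ | $P^d$ |
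|---|---|---|---|---|
| ordinary, $i\in[m]$ | $i$ | $i-2m^2$ | $0$ | $-1$ |
| bait, $t\in[m]$ | $z_t/e_t$ | $-L$ | $e_t$ | $e_t-1$ |
| $B-1$ blockers | $2m$ | $0$ | $0$ | $-1$ |

If one more target is needed to reach $n$, duplicate ordinary target $1$.

At levels $M\ge1$, the ordinary targets need $\psi(M)/(2m^2)$ coverage in total. Each bait has reward at most $32m^3$, so at these levels the baits together need at most $32m^4/L=1/(32m^2)$. An attack on bait $t$ gives the defender $c_t-(1-e_t)$.

*Suppose some $z_t$ is an integer.* Remove the blockers, raise the penalty of $t$ to $0$, and set $c_t=1-e_t$. The level is $z_t$. The other targets need at most $\varphi(z_t)/(2m^2)+1/(32m^2)=e_t$. So the defender obtains $0$.

*Suppose all $z_t$ lie in $\frac12+\mathbb Z$,* and that the defender obtains at least $0$. If the attack target is not a bait, it must have coverage $1$. The level is then at most $0$, while some kept target is uncovered and has positive reward. This is impossible. So the attack target is a bait $t$, with $c_t\ge1-e_t\ge\frac34$. There are two cases.

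- Its penalty is $-L$. Then the level is at most $8m^3-\frac34L\le-L/2$. Every other kept target needs coverage at least $\frac12$, and at least one is kept. This exceeds the resource.
- Its penalty is $0$. Then the level is at most $z_t\le m$. Each blocker would need coverage at least $\frac12$, so the $B-1$ removals go to the blockers. The ordinary targets need at least $(\varphi(z_t)+\frac18)/(2m^2)>e_t$, which again exceeds the resource.

Thus the set of no-instances in $[1,m]^m$ contains $(m-1)^m$ points of $(\frac12+\mathbb Z)^m$ and avoids every hyperplane $z_t\in\mathbb Z$. These points lie in different components, and Ben-Or's theorem gives depth $\Omega(m\log m)=\Omega(n\log n)$.

For $L^\infty$, take $m=\lfloor n/2\rfloor$ and omit the blockers. Let each bait's penalty range over $[-L,0]$ and fix all other payoffs. The same proof applies, with only the second case needed. ∎

### A.2 Proof of Lemma 2

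We use two data structures.

- **Dynamic envelopes** [Overmars and van Leeuwen, 1981]. A set of at most $N$ lines supports insertion, deletion, and finding the highest or lowest line at a given abscissa, in $O(\log^2N)$ time each.
- **Partition trees** [Matoušek, 1992]. In $\tilde O(z)$ time, $z$ planar points can be organized into stored subsets of total size $\tilde O(z)$. The points in any halfplane or strip can then be returned in $\tilde O(\sqrt z)$ time as a disjoint union of stored subsets.

**Step 1: counting changes.** For $s\ge1$, the number $E$ of $i$-vertices with $\kappa\le i<\kappa+s$ satisfies
$$E=O\big(N(\kappa+s)^{1/3}s^{2/3}\big).\tag{4}$$
We recall the argument, which is due to Dey [1998]. Map each line $ux+w$ to the point $(u,w)$, and draw each counted vertex as the segment joining its two points. A vertex at abscissa $x$ gives a segment of slope $-x$.

As $x$ grows, each swap replaces a member of $K_i$ by a line of larger slope. So the $i$ places in $K_i$ trace $i$ concave chains that cover the segments of the $i$-vertices. Likewise, the $N-i$ places outside $K_i$ trace convex chains that cover them. A concave and a convex chain cross at most twice, so at most $2\cdot s(\kappa+s)\cdot sN$ pairs of segments cross. If $E\ge4N$, at least $E^3/(64N^2)$ pairs cross [Ajtai et al., 1982]. This proves (4).

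It follows that for any abscissae $y_0<\dots<y_g$,
$$\sum_{j=1}^g|K_\kappa(y_j)\setminus K_\kappa(y_{j-1})|\le gs+O\big(N(\kappa+s)^{1/3}s^{-1/3}\big).\tag{5}$$
Indeed, in each step at most $s$ entering lines start at rank at most $\kappa+s$. Every other entering line rises through an $i$-vertex for each $\kappa\le i<\kappa+s$. Each vertex has one rising line, so there are at most $E/s$ such entries in total.

**Step 2: moving a top set.** Store $K_\kappa(x)$ and its complement in dynamic envelopes, and keep the sum of the lines in $K_\kappa(x)$. To move to $x'$, swap the lowest line inside with the highest line outside, both at $x'$, for as long as the latter is higher.

Each swap deletes a line outside $K_\kappa(x')$ and inserts a line of $K_\kappa(x')$. So there are exactly $|K_\kappa(x')\setminus K_\kappa(x)|$ swaps. Moving $K_k$ through the sorted abscissae takes at most $h(N)$ swaps, which proves the second bound of the lemma. By (4) with $s=1$, it also proves the first bound for $k<32$.

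**Step 3: phases.** Let $k\ge32$ and $\Delta=4\lceil k^{2/5}\rceil<k$. By adding lines that are lowest at all the abscissae, assume $N\ge2k$. Sort the abscissae as $x_1<\dots<x_m$. Call $b\ge a$ *close* to $a$ if
$$|K_\kappa(x_b)\setminus K_\kappa(x_a)|\le\Delta\quad\text{for both }\kappa=k-\Delta\text{ and }\kappa=k+\Delta.$$

> **Algorithm 2: Evaluating $S_k$**
> 1. Set $a=1$ and store $K_{k\pm\Delta}(x_1)$ as in Step 2.
> 2. Find $b$ close to $a$ such that $b=m$ or $b+1$ is not close to $a$.
> 3. Set $H=K_{k-\Delta}(x_a)\cap K_{k-\Delta}(x_b)$ and $Z=\big(K_{k+\Delta}(x_a)\cup K_{k+\Delta}(x_b)\big)\setminus H$.
> 4. For $a\le i\le b$, output the sum at $x_i$ of $H$ and of the $k-|H|$ highest lines of $Z$.
> 5. If $b<m$, move both stored sets to $x_{b+1}$, set $a=b+1$, and go to line 2.

For correctness, we show that $H\subseteq K_k(x)\subseteq H\cup Z$ on $[x_a,x_b]$. A line that is above another at both endpoints is above it throughout.

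A line of $H$ is therefore always above every line outside $K_{k-\Delta}(x_a)\cup K_{k-\Delta}(x_b)$. This union has at most $k$ members, so the line is in $K_k(x)$. A line outside $H\cup Z$ is always below every line of $K_{k+\Delta}(x_a)\cap K_{k+\Delta}(x_b)$. This intersection has at least $k$ members, so the line is not in $K_k(x)$.

Closeness also gives $|Z|\le(k+2\Delta)-(k-2\Delta)=4\Delta$.

**Step 4: running time.** To test closeness, run Step 2 for at most $\Delta+1$ swaps on each stored set, then undo them. Line 2 first tests $m$. If $m$ is not close, it bisects while keeping one close and one non-close endpoint, which needs no monotonicity. So line 2 takes $\tilde O(\Delta)$ time.

The set $Z$ consists of the $2\Delta$ lines ranked just below $K_{k-\Delta}(x_a)$, the lines leaving $K_{k-\Delta}$, and the lines entering $K_{k+\Delta}$. Thus $Z$ and the sum of $H$ are obtained in $\tilde O(\Delta)$ time.

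For line 4, build a partition tree on the coefficient pairs of $Z$. Keep the size, members and coefficient sums of each stored subset. The lines with value in a given interval at $x_i$ form a strip, so we can count them, sum them, or sample one uniformly in $\tilde O(\sqrt\Delta)$ time. Randomized selection uses $O(\log N)$ such queries in expectation. Line 4 therefore costs $\tilde O(\Delta)$ per phase plus $\tilde O(\sqrt\Delta)$ per abscissa.

Suppose line 5 makes $g$ moves with $d$ swaps in total. Each move has more than $\Delta$ swaps, so $g\Delta\le d$. Applying (5) to both stored sets with $s=\Delta/4$ gives
$$d\le\tfrac12g\Delta+O(Nk^{1/3}\Delta^{-1/3})\le\tfrac12d+O(Nk^{1/5}).$$
Hence $g\Delta\le d=O(Nk^{1/5})$. The total expected time is $\tilde O(N+g\Delta+d+N\sqrt\Delta)=\tilde O(Nk^{1/5})$. ∎

### A.3 Proof of Proposition 2

(a) The steps form a tree rooted at the empty set. A depth-first traversal lists the sets $C_t$ in an order with at most $2u$ insertions and deletions in total. Each target is present during some intervals of this list, and there are at most $2u$ such intervals overall.

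Split each interval into $O(\log n)$ dyadic intervals. For each dyadic interval form a removed batch. Its set $A$ holds the attack targets listed in that interval, and its set $G$ holds the targets assigned to the interval. The sets $A$ have total size $O(n\log n)$, and the sets $G$ have total size $O(u\log n)$.

(b) Choose $C_t$ as in Property 1, and let $M_t$ be its level. With $K_B$ taken among $\ell_1,\dots,\ell_n$, the set $C_t$ arises from $K_B(M_t)$ by at most one deletion and one insertion. Listing the sets by increasing $M_t$ therefore takes $2h(n)+O(n)$ steps. Part (a) gives the first bound. By (4), it also gives the second when $B<32$.

For $B\ge32$, run Algorithm 2 with $k=B$ on the abscissae $M_t$. Each $K_B(M_t)$ is the disjoint union of its phase's set $H$ and $\tilde O(\sqrt\Delta)$ stored subsets. The sets $H$ undergo $O(n+g\Delta+d)$ changes in total, so the construction in (a) covers them at cost $\tilde O(nB^{1/5})$. Making one batch per stored subset costs $\tilde O((g+1)\Delta+n\sqrt\Delta)$, which is within the same bound.

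It remains to pass from $K_B(M_t)$ to $C_t$. An insertion needs one singleton batch. For deletions, build a balanced binary tree on each set $G$ and make its nodes available for batches. Then $G$ minus one target is a union of $O(\log n)$ nodes. This multiplies the cost by $O(\log n)$. ∎

### A.4 Proof of Lemma 3

Take $\rho$ *base lines* in general position that have $h(\rho)$ $\kappa$-vertices for some $\kappa\le\rho-1$. Color the lines red and blue so that at least half of these vertices join lines of different colors. Such a coloring exists because a random one achieves half in expectation.

Let $V$ be the set of these two-colored vertices. Then $h(\rho)/2\le|V|\le\rho^2/2$, and each base line contains fewer than $\rho$ members of $V$.

Put
$$\eta=\frac1{32\rho^2},\qquad \tau=\frac1{8\rho(q+1)},\qquad W=3\rho q,\qquad k=\kappa W+q,$$
and let $\varepsilon>0$ be small. For $v\in V$ with red line $\lambda$ and blue line $\lambda'$, define the nonconstant affine function
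$$\xi_v(x)=\frac{\lambda'(x)-\lambda(x)}{\varepsilon}.$$

**The bundles.** Replace each blue line $\lambda'$ by the lines $\lambda'-\varepsilon b$, with these offsets $b$:

- $a+\tau i$, for each $a\in[\rho]$ and $i\in[q]$;
- $\rho q$ copies of $0$ and $\rho q$ copies of $\rho+1$.

Replace each red line $\lambda$, containing $d$ members of $V$, by the lines $\lambda+\varepsilon^2Y$, with these affine functions $Y$:

- *steps*: $q$ copies of the constant $a+\frac12$, for each $a\in[\rho]$;
- *gadgets*: for each $v\in V$ on $\lambda$, the functions $\xi_v+\eta\,g(\xi_v)$ with $g\in\mathcal G$, which define $\mathcal G_v$;
- *counterweights*: for each $v\in V$ on $\lambda$, $q$ copies of $2\rho+2-\xi_v$;
- *fillers*: $(\rho-d)q$ copies of each of the constants $0$ and $\rho+1$.

Every bundle has $W$ lines. Hence $N=\rho W=6\rho^5$ and $k\le N-2$. As $\varepsilon\to0$, each line tends to its base line, uniformly on bounded intervals.

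**The abscissae.** Fix $v\in V$ with red line $\lambda$ and blue line $\lambda'$, and fix a grid point $p=(a,y)$. Let $s=q-|\mathrm{Up}(p)|$. Define $x_{v,p}$ by
$$\xi_v(x_{v,p})=\xi,\qquad\text{where }\xi=a+\tau\left(s+\tfrac12\right).$$
As $\varepsilon\to0$, $x_{v,p}$ tends to the abscissa of $v$. Define the *height* of a line as its value minus that of $\lambda$ at $x_{v,p}$, divided by $\varepsilon^2$.

We have $0<\xi-a\le1/(8\rho)$ and $0<g(\xi)\le4\rho^2$ for all $g\in\mathcal G$. So the heights of $\mathcal G_v$ lie in $(a,a+\frac14]$.

At abscissa $a$, each line of $\mathrm{Up}(p)$ exceeds each other gadget line by at least $1$. Moving from $a$ to $\xi$ raises each gadget line by at most $\frac18$. So the copies of $\mathrm{Up}(p)$ are strictly the $q-s$ highest lines of $\mathcal G_v$.

**Counting the lines above the gadget.** For small $\varepsilon$, every other line is strictly above or strictly below all of $\mathcal G_v$, as follows.

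1. Exactly $\kappa-1$ base lines pass above $v$, and only $\lambda$ and $\lambda'$ pass through it. The other bundles therefore contribute $(\kappa-1)W$ lines above.
2. The line of the bundle of $\lambda'$ with offset $b$ has height $(\xi-b)/\varepsilon$. This tends to $+\infty$ if $b<\xi$ and to $-\infty$ if $b>\xi$, and no offset equals $\xi$. This bundle contributes $\rho q+(a-1)q+s$.
3. The steps of $\lambda$ with index at least $a$ are above, and the others are below. They contribute $(\rho-a+1)q$.
4. The counterweights of $v$ have height at least $\rho+1$, and contribute $q$.
5. For every other $v'\in V$ on $\lambda$, the blue line of $v'$ misses $v$, so $|\xi_{v'}(x_{v,p})|\to\infty$. The heights in $\mathcal G_{v'}$ have a positive coefficient on $\xi_{v'}$, and its counterweights have a negative one. Exactly one of these two groups is above. These vertices contribute $(d-1)q$.
6. The fillers at height $\rho+1$ are above, and those at height $0$ are below. They contribute $(\rho-d)q$.

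The total is $(\kappa-1)W+3\rho q+s=\kappa W+s$. Since $k=(\kappa W+s)+(q-s)$, the $k$ highest lines are these lines together with the copies of $\mathrm{Up}(p)$. They are strictly above the rest.

There are finitely many pairs $(v,p)$, so one value of $\varepsilon$ works for all of them. ∎

### A.5 Proof of Lemma 4

After an affine change of abscissa, assume that all $x_t$ lie in $[1,2]$. Replace each line $g$ by
$$\ell(M)=\frac{4-M+\theta g(M)}{10N}.$$
For $\theta>0$ this preserves the order of the lines at every abscissa. For small $\theta$, each $\ell$ is decreasing and satisfies $0<\ell<1/(2N)$ on $[0,3]$. It is then the function $\ell_j$ of a target whose payoffs are defined by $\ell(R_j)=0$ and $\ell(P_j)=1$. These satisfy $R_j>0>P_j$.

Let $\sigma(M)$ be the sum of the $N-k$ lowest of these lines, so that $0<\sigma(x_t)<\frac12$. Give bait $t$ the reward $R_t=x_t/\sigma(x_t)$ and the penalty $-L$. We examine its two subproblems as $L\to\infty$.

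*The penalty of $t$ is raised to $0$.* Then $k$ targets are removed. The requirements of the other baits tend to $0$ uniformly on $[0,3]$, so they are eventually smaller than those of all line targets. Hence $\Phi$ converges uniformly on $[0,3]$ to
$$1-M/R_t+\sigma(M).$$
This function is strictly decreasing and equals $1$ at $x_t$. Since $\pi=0<x_t<R_t$, Property 1 shows that the optimal level $M_t$ is $\Phi^{-1}(1)$ for large $L$, and that $M_t\to x_t$. The optimal coverage $c_t^*$ tends to $1-\sigma(x_t)>\frac12$.

At $M_t$ even the best removal uses the whole resource. So an optimal design must remove $k$ largest requirements. By the strict gap at $x_t$, for large $L$ this set is unique and equals $K_k(x_t)$. Every kept line target needs positive coverage.

*The penalty of $t$ stays at $-L$.* Since $k+1<N$, some line target is kept. The level is therefore at least the smallest penalty $P_{\min}$ of a line target. This gives $c_t\le(R_t-P_{\min})/(R_t+L)\to0$, so this subproblem is worse.

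Fix an $L$ that is large enough for all baits. Nothing so far depends on the defender's payoffs. Give bait $t$ the payoffs $R^d_t=1-c_t^*$ and $P^d_t=-c_t^*$, so that every bait has value exactly $0$. Give each line target $R^d=0$ and $P^d=-1$, so that its value is at most $0$. Then every bait is an optimal attack target. ∎
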